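# Lexicographically Fair Learning from a Single Potential: Near-Optimal Algorithms and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographically fair ("lexifair") model minimizes the largest of its $K$ group errors, then the second largest, and so on through $\ell$ levels. Diana et al. (2021) find an $\alpha$-approximately lexifair classifier with a number of learning-oracle calls that grows as $\ell^5K^2/\alpha^8$ and with the size of the data set. We give a deterministic algorithm that meets a stronger guarantee with $O(K(\Lambda+\log K))$ calls, where $\Lambda=\ell\ln(1+1/\sqrt{\ell\alpha})$ is at most both $\ell\ln(2/\alpha)$ and $\sqrt{\ell/\alpha}$. It replaces the usual sequence of constrained problems by one convex potential built from Laguerre polynomials. We prove that every randomized algorithm with the same oracle needs $\Omega(\ell\Lambda/\log\ell)$ calls, so for $\ell=K$ our bound is optimal up to a factor $O(\log K)$. The same quantity governs generalization. If all models must be granted the same slack, then $e^{\Theta(\Lambda)}$ samples per group are necessary and sufficient, up to the usual factor for the complexity of the class. For fixed $\ell$ and $K$ and VC dimension $d_{\mathcal H}$, the stronger guarantee has sample complexity $\Theta(d_{\mathcal H}/\alpha^{2\ell})$.

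## 1 Introduction

Minimax fairness [6, 12] judges a model by the error of the group it serves worst. This avoids raising anyone's error merely to achieve equality, but it protects only one group. When some group is hard for every model, minimax fairness says almost nothing about the others. Diana, Gill, Globus-Harris, Kearns, Roth and Sharifi-Malvajerdi [5] therefore proposed *lexifairness*, which applies the same principle to the second worst group, then to the third, and onward. They defined an approximate version and reduced it to ordinary learning without fairness constraints.

The definition suggests an algorithm: solve one level, turn its value into a constraint, and continue. But the levels are delicately linked. A tiny concession at one level may buy a large gain at the next, and that gain can be spent on a larger one further down. How accurately must we optimize, and how much data must we collect, to be sure that no such chain of improvements has been missed?

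We answer both questions in terms of one quantity. With losses in $[0,1]$, $\ell$ levels and tolerance $\alpha\in(0,1]$, let
$$
\Lambda=\ell\ln\Big(1+\frac1{\sqrt{\ell\alpha}}\Big)\le\min\Big\{\ell\ln\frac2\alpha,\ \sqrt{\frac{\ell}{\alpha}}\Big\}.
$$
We show that all $\ell$ levels reduce to a single convex problem solved to precision $e^{-O(\Lambda)}$, and that precision $e^{-\Omega(\Lambda)}$ is unavoidable.

### 1.1 Our Contributions

We first settle which guarantee to aim for. The definition in [5] lets the slack at each level depend on the model and be negative. Read literally, it is then met by every approximately minimax model (Claim 1). We therefore consider *uniform slack*, meaning one nonnegative number per level. Our algorithms satisfy a still stronger notion, which implies both of the approximate definitions adopted in [5], with uniform slack. Our lower bounds, except Theorem 9(b), need only the weaker requirement of uniform slack.

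Our main tool is an explicit convex potential whose near-minimizers are lexifair at all levels at once (Theorem 3). Its Lipschitz constant is $e^{O(\Lambda)}$. Minimizing it with cutting planes gives our algorithms, and its Lipschitz constant gives our generalization bound.

The table summarizes the results. Here $n$ and $n_{\min}$ are the sizes of the data set and of its smallest group. In regression, $d$, $D$ and $G$ are the dimension, the diameter and the gradient bound.

| | Diana et al. [5] | Our upper bound | Our lower bound |
|---|---|---|---|
| Oracle calls, classification | $\tilde O\big(\frac{K^2\ell^5n^3}{n_{\min}^2\alpha^8}\big)$ | $O(K(\Lambda+\log K))$ | $\Omega(\ell\Lambda/\log\ell)$ |
| Gradient evaluations, regression | $O\big(\frac{\ell^5(1+GD)^2}{\alpha^4}\big)$ | $O(d(\Lambda+\log(2d+dGD)))$ | $\Omega(\min\{d-\ell,e^{\Lambda/100}\})$, deterministic |
| Samples per group | none for uniform slack | $e^{O(\Lambda)}(d_{\mathcal H}+\log K)$ | $\Omega(e^{\Lambda/100})$ |

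For full lexifairness, $\ell=K$, this determines the oracle complexity up to a factor $O(\log K)$ whenever $\alpha$ is below an absolute constant. It is
$$
K^2\log\frac{2}{K\alpha}\quad\text{if }\alpha\le\frac1K,\qquad\qquad \frac{K^{3/2}}{\sqrt\alpha}\quad\text{if }\alpha\ge\frac1K .
$$

Two of our bounds carry costs that those of [5] do not: the gradient bound depends on $d$, and the sample bound is exponential in $\Lambda$. The lower bounds show that both costs are necessary once slack is uniform. We do not close the gap between the oracle bounds when $\ell$ is much smaller than $K$. The oracle lower bound concerns algorithms that reweight groups, as ours does, and does not cover those that reweight individual points.

### 1.2 Related Work

Sequential methods based on sums of the worst outcomes were given by Ogryczak and Śliwiński [15]. Henzinger et al. [10] study uniform slack for the sorted outcomes themselves. They prove it equivalent to a "tradeoff" condition and observe that this condition is not preserved under noise. Our Definition 2 and Claim 2(a) are their notion and argument, transferred to sums.

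Hartman et al. [9] analyze the sequential method given an approximately optimal, exactly feasible solver for each level. The closest algorithmic result is [8], which reduces leximin lotteries to weighted utilitarian optimization in polynomial time. With an exact oracle it obtains an exact solution, and it also handles multiplicatively approximate oracles, which we do not. It runs a binary search at each of the $K$ levels, with an ellipsoid method in up to $\Theta(K^2)$ variables at each search step. We use one cutting-plane run in $K$ variables and prove a nearly matching lower bound.

Single objectives have also been studied. Yager [17] represents the leximin order on discrete outcomes by an ordered average with geometric weights, whose range is exponential in the number of levels. Abernethy, Schapire and Syed [1, Lemma 1] show that near-minimizers of the exponential loss satisfy the tradeoff condition, at precision $K^{-O(1/\alpha)}$. That lemma is the closest precedent for Theorem 3. Our potential gives the stronger guarantee for sums, needs precision only polynomial in $\alpha$ for fixed $\ell$, and has the optimal exponent up to a constant factor.

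Recovering a primal solution from dual cutting planes is classical [7, 13]. Our lower bounds adapt the nested and orthogonal hard instances of Nemirovski and Yudin [14]; see [3] for randomized algorithms. The construction that connects them to lexifairness grew out of the three-group instability example in [5].

## 2 Model and Definitions

There are $K$ groups, which may overlap, and a model class $\mathcal H$. A model $h$ has a vector of group losses $L(h)\in[0,1]^K$. These are empirical losses unless we are discussing generalization. For $x\in\mathbb R^K$, write $x_{[1]}\ge\dots\ge x_{[K]}$ for its sorted coordinates, and let
$$
S_j(x)=x_{[1]}+\dots+x_{[j]},\qquad S_j(h)=S_j(L(h)).
$$
Inequalities between vectors are coordinatewise. Throughout, $1\le\ell\le K$ and $0<\alpha\le1$.

A *weighted learning oracle* receives $w\in\mathbb R^K_{\ge0}$ and returns a model minimizing $\langle w,L(h)\rangle$. It has *accuracy $\nu$* if its answer is within $\nu\|w\|_1$ of the infimum.

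### 2.1 The Role of Slack

**Definition 1 (Convex Lexifairness [5]).** Given slacks $\epsilon_1,\dots,\epsilon_\ell:\mathcal H\to\mathbb R$, let $\mathcal F_0=\mathcal H$ and
$$
\mu_j=\inf_{g\in\mathcal F_{j-1}}S_j(g),\qquad \mathcal F_j=\{g\in\mathcal F_{j-1}:S_j(g)\le\mu_j+\epsilon_j(g)\}.
$$
A model $h$ is *$(\ell,\alpha)$-convex lexifair* if, for some slacks bounded above by $\alpha$, we have $S_j(h)\le\mu_j+\epsilon_j(h)+\alpha$ for all $j\le\ell$.

We add the words *with uniform slack* when each $\epsilon_j$ can be taken to be a constant in $[0,\alpha]$. Without some such restriction, the later levels impose nothing.

**Claim 1.** If $S_1(h)\le\mu_1+\alpha$, then $h$ is $(\ell,\alpha)$-convex lexifair for every $\ell$.

*Proof.* Take $\epsilon_1(h)=\alpha$, $\epsilon_1(g)=-\alpha$ for $g\ne h$, and $\epsilon_j=0$ for $j\ge2$. Then $\mathcal F_j=\{h\}$ for all $j\ge1$. ∎

The algorithmic proofs in [5] choose constant slacks but bound them only from above, and a negative constant makes $\mathcal F_j$ empty. The generalization proof there uses model-dependent slacks of either sign. Neither argument establishes uniform slack.

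### 2.2 A Stronger Definition

**Definition 2 (Strong Lexifairness).** A vector $y$ *dominates* $x$ at level $j$ if $S_r(y)\le S_r(x)$ for all $r<j$ and $S_j(y)<S_j(x)-\alpha$. A model $h$ is *strongly $(\ell,\alpha)$-lexifair* if no $L(g)$ with $g\in\mathcal H$ dominates $L(h)$ at any level $j\le\ell$.

**Claim 2.**

(a) A model is strongly $(\ell,\alpha)$-lexifair if and only if it lies in $\mathcal F_\ell$ for some uniform slack. In particular, it then satisfies Definition 1 with uniform slack and without the final $+\alpha$.

(b) A strongly lexifair model also satisfies these conditions with the $j$th largest loss in place of $S_j$. It therefore meets the tradeoff condition of [10] on the first $\ell$ levels, as well as Definition 3 of [5].

The proof is in Appendix A.

## 3 Cutting-Plane Preliminaries

We use Vaidya's method in the following form. See [11] for a faster implementation.

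**Theorem 1 (Cutting Planes [16]).** There is a deterministic algorithm that takes a cube $Q\subset\mathbb R^N$ of side $B$ and a radius $0<\kappa\le B$, and runs for $O(N\log(2NB/\kappa))$ rounds. In round $t$ it names a point $u_t$ and receives a vector $g_t$. When it stops, every Euclidean ball of radius $\kappa$ in $Q$ contains a point $u$ with $\langle g_t,u-u_t\rangle\ge0$ for some $t$. It uses $\mathrm{poly}(N,\log(2B/\kappa))$ arithmetic operations.

This is the usual guarantee for the feasibility problem. A ball with no such point would be a convex set for which every $g_t$ was a valid separating direction, and which the method had failed to find.

## 4 Finding Lexifair Models

This section builds the tools for the following result, whose formal versions are Theorems 5 and 6.

**Theorem 2 (Informal).** For convex losses over a convex class, and for distributions over any class of classifiers, a strongly $(\ell,\alpha)$-lexifair model can be found deterministically with $O(K(\Lambda+\log K))$ calls to a weighted learning oracle.

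### 4.1 One Potential for All Levels

We look for a potential $\sum_j\phi_j(x_{[j]})$ in which a gain of $\alpha$ at level $j$ outweighs everything at later levels. If the $j$th largest loss is $t$, then all later losses are at most $t$. So it should be enough to have
$$
\alpha\,\phi_j'(t)=1+\sum_{r=j+1}^{\ell}\phi_r(t)\qquad(0\le t\le1).\tag{1}
$$
This system is solved by Laguerre polynomials evaluated at $-t/\alpha$. Let
$$
\psi_m(t)=\sum_{i=0}^m\binom mi\frac{(t/\alpha)^i}{i!},\qquad
\phi_j(t)=\psi_{\ell-j+1}(t)-\psi_{\ell-j}(t)=\sum_{i=0}^{\ell-j}\binom{\ell-j}{i}\frac{(t/\alpha)^{i+1}}{(i+1)!}.
$$
Both sides of (1) then equal $\psi_{\ell-j}(t)$. Extend each $\phi_j$ from $[0,1]$ to $\mathbb R$ by its tangent lines at $0$ and $1$, and define
$$
\Phi(x)=\sum_{j=1}^\ell\phi_j(x_{[j]}),\qquad
\Gamma=\sum_{j=1}^\ell\phi_j'(1)=\psi_\ell'(1)=\sum_{i=1}^\ell\binom\ell i\frac{\alpha^{-i}}{(i-1)!}.
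$$
Each $\phi_j$ is convex and increasing, is nonnegative on $[0,1]$, and satisfies $\phi_j'\ge\phi_{j+1}'$ for $j<\ell$. Hence, for every $y$, the numbers $\omega_j=\phi_j'(y_{[j]})$ satisfy
$$
\omega_1\ge\dots\ge\omega_\ell>0,\qquad \textstyle\sum_j\omega_j\le\Gamma.\tag{2}
$$

**Lemma 1.** The function $\Phi$ is convex, nondecreasing in each coordinate, and $\Gamma$-Lipschitz for $\|\cdot\|_\infty$. Moreover, $\Gamma\le\min\{e^{6\Lambda},(2/\alpha)^\ell\}$.

The proof is in Appendix B. The next theorem is what lets us avoid solving the levels one at a time. It needs no convexity of $\mathcal H$.

**Theorem 3 (Near-Minimizers Are Lexifair).** If $x,y\in[0,1]^K$ and $y$ dominates $x$ at a level $j\le\ell$, then $\Phi(x)>\Phi(y)+1$. Consequently, every $h$ with $\Phi(L(h))\le\inf_g\Phi(L(g))+1$ is strongly $(\ell,\alpha)$-lexifair.

*Proof.* Let $\omega_r=\phi_r'(y_{[r]})$. By convexity, summation by parts and (2),
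$$
\begin{aligned}
\sum_{r\le j}\big(\phi_r(x_{[r]})-\phi_r(y_{[r]})\big)&\ge\sum_{r\le j}\omega_r(x_{[r]}-y_{[r]})\\
&=\sum_{r<j}(\omega_r-\omega_{r+1})\big(S_r(x)-S_r(y)\big)+\omega_j\big(S_j(x)-S_j(y)\big)>\alpha\omega_j .
\end{aligned}
$$
By (1),
$$
\alpha\omega_j=1+\sum_{r>j}\phi_r(y_{[j]})\ge1+\sum_{r>j}\phi_r(y_{[r]}).
$$
So $\sum_{r\le j}\phi_r(x_{[r]})>\Phi(y)+1$. The remaining terms of $\Phi(x)$ are nonnegative. ∎

### 4.2 The Game and the Learner's Best Response

Let $X$ be the convex hull of $\{L(h):h\in\mathcal H\}$. Minimizing $\Phi$ over $X$ is the same as minimizing $\Phi(y)$ subject to $x\le y$ and $x\in X$. The Lagrangian is
$$
\Phi(y)+\langle w,x-y\rangle .
$$
As in [5], we view it as a game between a Learner, who picks $(x,y)$, and an Auditor, who picks $w\ge0$. Here there is only one game, and the Auditor has only $K$ variables.

The Learner's best response splits in two. Choosing $x$ is one oracle call. Choosing $y\in[0,1]^K$ is an explicit convex problem that does not involve the data.

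### 4.3 Solving the Game with Cutting Planes

The Auditor may need weights as large as $\Gamma$. Standard regret bounds would give a number of rounds polynomial in $\Gamma$, whereas cutting planes pay only for $\log\Gamma$.

> **Algorithm 1: `LexiCut`**
>
> 1. Start the algorithm of Theorem 1 with $Q=[0,\Gamma+1]^K$ and $\kappa=1/(16K)$.
> 2. When it names $w_t$:
>    - If some coordinate $k$ of $w_t$ is negative, reply $-e_k$.
>    - Otherwise, if $\|w_t\|_1>\Gamma+1$, reply $\mathbf 1$.
>    - Otherwise, call the oracle on $w_t$ to get $h_t$, and set $x_t=L(h_t)$. Find $y_t\in[0,1]^K$ minimizing $\Phi(y)-\langle w_t,y\rangle$ to within $1/8$. Reply $y_t-x_t$.
> 3. Find a distribution $\pi$ on the oracle rounds minimizing $\Phi(\sum_t\pi_tx_t)$ to within $1/8$. Reduce its support to at most $K+1$ by Carathéodory's theorem, and output it.

**Theorem 4.** Given an oracle of accuracy $1/(8\Gamma+8)$, Algorithm 1 makes $O(K(\Lambda+\log K))$ oracle calls and evaluations of $L$, and $\mathrm{poly}(K,\log(2/\alpha))$ further arithmetic operations. Its output satisfies
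$$
\Phi\Big(\sum_t\pi_tx_t\Big)\le\inf_{x\in X}\Phi(x)+\frac12 .
$$

The proof, in Appendix B, considers an optimal Auditor strategy against the models found during the run. Some round must have cut off a point close to that strategy, and this round certifies that the models found are good enough.

## 5 Finding Lexifair Regression Models

Let the models be parametrized by a compact convex set $\Theta\subset\mathbb R^d$, and let each $L_k$ be convex on $\Theta$. A *gradient evaluation* returns the value and a subgradient of every group loss at one point.

**Theorem 5 (Strong Lexifairness for Regression).** A parameter $\hat\theta$ with $\Phi(L(\hat\theta))\le\inf_\theta\Phi(L(\theta))+1/2$, which is therefore strongly $(\ell,\alpha)$-lexifair, can be found deterministically in either of two ways:

(a) with $O(K(\Lambda+\log K))$ calls to a weighted learning oracle;

(b) if $\Theta$ has diameter at most $D$ and the subgradients have norm at most $G$, with $O(d(\Lambda+\log(2d+dGD)))$ gradient evaluations and projections onto $\Theta$.

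Part (a) averages the parameters returned in Algorithm 1. Part (b) applies cutting planes directly to $\Phi\circ L$. The details are in Appendix C.

## 6 Finding Lexifair Classification Models

Now let $\mathcal H$ be any class of binary classifiers with zero-one loss. As in [5], the models are the distributions $\Delta\mathcal H$, evaluated by expected loss. Let $G_k$ be the set of data points in group $k$. A weighted learning call is one cost-sensitive classification problem, in which a mistake on point $i$ costs $\sum_{k:\,i\in G_k}w_k/|G_k|$. So the oracle assumed in [5] suffices.

**Theorem 6 (Strong Lexifairness for Classification).** Algorithm 1 deterministically finds a distribution on at most $K+1$ classifiers that is strongly $(\ell,\alpha)$-lexifair in $\Delta\mathcal H$. The number of oracle calls is
$$
O\Big(K\ell\ln\Big(1+\frac1{\sqrt{\ell\alpha}}\Big)+K\log K\Big),
$$
regardless of the size of the data set.

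*Proof.* The loss vectors of $\Delta\mathcal H$ are exactly the points of $X$, and the output has loss vector $\sum_t\pi_tx_t$. Apply Theorems 4 and 3. ∎

## 7 Generalization

Strong lexifairness on a sample need not survive even a tiny change in the losses. Our algorithms establish something more stable, namely a small value of $\Phi$. In this section $\hat L$ denotes empirical losses and $L$ denotes losses on the underlying distribution.

**Theorem 7 (Generalization for Strong Lexifairness).** Suppose that $\|\hat L(g)-L(g)\|_\infty\le1/(4\Gamma)$ for every model $g$. If $\Phi(\hat L(h))\le\inf_g\Phi(\hat L(g))+1/2$, then $h$ is strongly $(\ell,\alpha)$-lexifair on the distribution.

*Proof.* By Lemma 1, $|\Phi(\hat L(g))-\Phi(L(g))|\le1/4$ for all $g$. Hence $\Phi(L(h))\le\inf_g\Phi(L(g))+1$, and Theorem 3 applies. ∎

Suppose that $\mathcal H$ has VC dimension $d_{\mathcal H}$ and each group has at least $n_{\min}$ i.i.d. samples. With probability $1-\delta$, all group losses are then uniformly accurate to $O(\sqrt{(d_{\mathcal H}+\log(K/\delta))/n_{\min}})$ [2, Chapter 4]. By linearity the same holds on $\Delta\mathcal H$.

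**Corollary 1 (Classification Setting).** There is an absolute constant $C$ such that, with probability at least $1-\delta$, the output of Algorithm 1 is strongly $(\ell,\alpha)$-lexifair on the distribution whenever
$$
n_{\min}\ge C\,\min\{e^{12\Lambda},(2/\alpha)^{2\ell}\}\,\big(d_{\mathcal H}+\log(K/\delta)\big).
$$

## 8 Lower Bounds

In this section $\alpha_0\le10^{-5}$ is a sufficiently small absolute constant. The proofs are in Appendix D.

**Theorem 8 (Oracle Calls).** Let $8\le\ell\le K$ and $\alpha\le\alpha_0$. Consider a randomized algorithm that accesses a class of classifiers only through an exact weighted learning oracle. Suppose that on every instance, with probability at least $2/3$, its output is $(\ell,\alpha)$-convex lexifair in $\Delta\mathcal H$ with uniform slack. Then it makes $\Omega(\ell\Lambda/\log\ell)$ calls in the worst case.

**Theorem 9 (Samples).** Consider a learner that knows $\mathcal H$, receives $n_{\min}$ i.i.d. points from each group, outputs a model in $\Delta\mathcal H$, and must succeed on every distribution with probability $0.99$.

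(a) Let $8\le\ell\le K$ and $\alpha\le\alpha_0$. For some class of VC dimension at most $\ell$, $(\ell,\alpha)$-convex lexifairness with uniform slack requires $n_{\min}=\Omega(e^{\Lambda/100})$.

(b) Fix $2\le\ell\le K$, let $d_{\mathcal H}\ge2\ell$, and let $\alpha\le\alpha_0/\ell$. For some class of VC dimension at most $d_{\mathcal H}$, strong $(\ell,\alpha)$-lexifairness requires $n_{\min}=\Omega_\ell(d_{\mathcal H}/\alpha^{2\ell})$.

**Theorem 10 (Gradient Evaluations).** Let $8\le\ell\le K$ and $\alpha\le\alpha_0$, and let $1\le T\le e^{\Lambda/100}$ be an integer. Every deterministic algorithm that makes at most $T$ gradient evaluations fails to achieve $(\ell,\alpha)$-convex lexifairness with uniform slack on some convex instance with $d\le2T+\ell$, $G\le1$ and $D\le\sqrt\ell$.

In particular, no deterministic method with $\mathrm{poly}(\ell,G,D,1/\alpha)$ gradient evaluations can always achieve uniform slack. This includes the regression algorithm of [5].

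All three theorems use one construction. A hard problem occupies the groups with the largest losses. Below them is a chain of blocks of groups, each able to turn a saving in the previous block into a larger saving of its own. An unused improvement of size $e^{-\Omega(\Lambda)}$ at the top thus becomes a violation of size $2\alpha$ at the bottom. Two further groups force even a loose solution to reveal the answer to the hard problem.

Diana et al. leave open how their two approximate definitions, one for sorted losses and one for sums, are related. Claim 2(b) gives one implication for the strong versions, and the converse fails. For fixed $\alpha$, the exponential loss of [1] has Lipschitz constant polynomial in $K$. The argument of Theorem 7 then achieves the sorted version from $\mathrm{poly}(K,d_{\mathcal H})$ samples. By Theorem 9(a), the version for sums needs $e^{\Omega(\sqrt K)}$ samples when $\ell=K$.

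## Appendix A: Proofs from Section 2

*Proof of Claim 2.* (a) Let $h$ be strongly lexifair, and choose $\epsilon_j=S_j(h)-\mu_j$ for $j=1,\dots,\ell$ in turn. Then
$$
\mathcal F_j=\{g:S_r(g)\le S_r(h)\text{ for all }r\le j\}.
$$
Each of these sets contains $h$, so $\epsilon_j\ge0$. No member of $\mathcal F_{j-1}$ dominates $h$ at level $j$, so $\epsilon_j\le\alpha$.

Conversely, let $h\in\mathcal F_\ell$ for some uniform slack, and suppose $S_r(g)\le S_r(h)$ for all $r<j$. Then $g\in\mathcal F_{j-1}$, so $S_j(g)\ge\mu_j\ge S_j(h)-\alpha$.

(b) If $y_{[r]}\le x_{[r]}$ for $r<j$ and $y_{[j]}<x_{[j]}-\alpha$, summing shows that $y$ dominates $x$ at level $j$. So a strongly lexifair model admits no such improvement. Now repeat the first half of (a) with sorted losses in place of sums. ∎

## Appendix B: Proofs from Section 4

*Proof of Lemma 1.* Fix $y$. Let $w\in\mathbb R^K$ put weight $\omega_j$ on the coordinate holding $y_{[j]}$ for $j\le\ell$, and zero elsewhere. By convexity of the $\phi_j$, then by (2) and the rearrangement inequality, every $x$ satisfies
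$$
\Phi(x)\ge\Phi(y)+\sum_j\omega_j(x_{[j]}-y_{[j]})\ge\Phi(y)+\langle w,x-y\rangle .
$$
So at every point $\Phi$ has a nonnegative subgradient of $\ell_1$-norm at most $\Gamma$. This proves the first sentence.

The formula for $\Gamma$ gives $\Gamma\le(2/\alpha)^\ell$ and $\Gamma\le\ell\,\psi_\ell(1)$. For $1\le i\le\ell$ we have $1/i!\le(e/i)^i\le\binom\ell i(e/\ell)^i$. Therefore
$$
\psi_\ell(1)\le\sum_{i=0}^\ell\binom\ell i^2\Big(\frac e{\ell\alpha}\Big)^i\le\Big(1+\sqrt{\frac e{\ell\alpha}}\Big)^{2\ell}\le e^{4\Lambda},
$$
where the last step uses $1+\sqrt e\,u\le(1+u)^2$ for $u\ge0$. Finally, Bernoulli's inequality gives $e^\Lambda\ge\sqrt{\ell/\alpha}$, so $\ell\le e^{2\Lambda}$. ∎

*Proof of Theorem 4.* By Theorem 1 and Lemma 1, there are $O(K\log(2K\Gamma))=O(K(\Lambda+\log K))$ rounds. The auxiliary problems minimize explicit convex functions with Lipschitz constant $\mathrm{poly}(K,\Gamma)$ over a cube or a simplex. The ellipsoid method [7] solves them to within $1/8$ in $\mathrm{poly}(K,\log(2\Gamma))$ operations.

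Let $\mathcal W=\{w\ge0:\|w\|_1\le\Gamma+1\}$. In a round with no oracle call, the reply satisfies $\langle g_t,w-w_t\rangle<0$ for every $w\in\mathcal W$. By Theorem 1, every ball of radius $\kappa$ in $\mathcal W$ therefore contains a point $w$ such that, for some oracle round $t$,
$$
\langle w,x_t-y_t\rangle\le\langle w_t,x_t-y_t\rangle.\tag{3}
$$
In particular, there is at least one oracle round.

Let $\bar x$ minimize $\Phi$ over the convex hull of the $x_t$. By the optimality condition, some subgradient $w^*$ of $\Phi$ at $\bar x$ has $\langle w^*,x_t-\bar x\rangle\ge0$ for every oracle round $t$. It follows that
$$
\Phi(\bar x)\le\Phi(y_t)+\langle w^*,\bar x-y_t\rangle\le\Phi(y_t)+\langle w^*,x_t-y_t\rangle.\tag{4}
$$
By Lemma 1, $w^*\ge0$ and $\|w^*\|_1\le\Gamma$. So the box $w^*+[0,1/(8K)]^K$ lies in $\mathcal W$, and it contains a ball of radius $\kappa$. Choose $w$ in this box and $t$ satisfying (3). Since $\|x_t-y_t\|_\infty\le1$, inequalities (3) and (4) give
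$$
\Phi(\bar x)\le\big(\Phi(y_t)-\langle w_t,y_t\rangle\big)+\langle w_t,x_t\rangle+\tfrac18 .
$$
Take any $x\in X$. By the choice of $y_t$, the first term is at most $\Phi(x)-\langle w_t,x\rangle+1/8$. By the accuracy of the oracle, the second is at most $\langle w_t,x\rangle+1/8$. Thus $\Phi(\bar x)\le\Phi(x)+3/8$, and Step 3 loses at most another $1/8$. ∎

## Appendix C: Proofs from Section 5

*Proof of Theorem 5.* (a) Run Algorithm 1 and let $\hat\theta=\sum_t\pi_t\theta_t$, where the $\theta_t$ are the oracle's answers. Convexity gives $L(\hat\theta)\le\sum_t\pi_tx_t$. Since $\Phi$ is monotone, Theorem 4 gives the claim.

(b) The function $F=\Phi\circ L$ is convex. One gradient evaluation gives its value and a subgradient $\sum_kw_k\nabla L_k$ of norm at most $\Gamma G$, with $w$ as in the proof of Lemma 1. Let $\theta^*$ minimize $F$. Apply Theorem 1 to a cube of side $4D$ centered in $\Theta$, with $\kappa=\min\{D,1/(4\Gamma G)\}$.

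We handle the constraint with a distance penalty, as in [4]. Given $u_t$, let $\theta_t$ be its projection onto $\Theta$, and let $\xi_t$ be the above subgradient at $\theta_t$. Let $\nu_t$ be the unit vector along $u_t-\theta_t$, or zero if $u_t\in\Theta$. Reply $g_t=\xi_t+\Gamma G\nu_t$. We have
$$
\langle\xi_t,u_t-\theta^*\rangle\ge F(\theta_t)-F(\theta^*)-\Gamma G\|u_t-\theta_t\|_2,\qquad
\langle\nu_t,u_t-\theta^*\rangle\ge\|u_t-\theta_t\|_2 .
$$
Theorem 1 gives a round $t$ and a point $u$ within $\kappa$ of $\theta^*$ with $\langle g_t,u-u_t\rangle\ge0$. Hence
$$
F(\theta_t)-F(\theta^*)\le\langle g_t,u_t-\theta^*\rangle\le\langle g_t,u-\theta^*\rangle\le2\Gamma G\kappa\le\tfrac12 .
$$
Output the $\theta_t$ with the smallest value of $F$. ∎

## Appendix D: Proofs from Section 8

### D.1 The Amplifier

Let $k,b,q,M$ be positive integers with $b\le k$ and $120\alpha qM\le b$. Put
$$
a=20\alpha,\qquad \bar s=\frac1{2qM}\ge\frac{3a}b,\qquad \eta=\frac{2a}{bM^q}.
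$$
A *base* is a nonempty compact set $Z\subset[-1,1]^k\times[0,1]$, whose points we write as $(z,p)$. Its *amplified instance* has models $(z,p,s)\in Z\times[0,\bar s]^q$. Set $s_{q+1}=0$ and
$$
E(s)=ks_1+b\sum_{i=1}^q(s_{i+1}-Ms_i).
$$
The group losses are as follows.

| Groups | Number | $20\times$ loss |
|---|---|---|
| base group $i\le k$ | one each | $18+z_i+s_1$ |
| block $i\le q$ | $b$ each | $14-i/q+s_{i+1}-Ms_i$ |
| balancing groups | $k$ | $10-E(s)/k$ |
| first readout | one | $6-p$ |
| second readout | one | $2+2p$ |

To obtain exactly $K$ groups, truncate the list or pad it with groups of loss zero.

We have $|s_{i+1}-Ms_i|\le1/(2q)$ and $|E(s)|\le k$. So all losses lie in $[0,1]$. For every model they are in nonincreasing order as listed, apart from the order within the base groups. Below, *strong* means strongly $(\ell,\alpha)$-lexifair in the amplified instance.

**Lemma 2 (Amplification).** Suppose $k+qb\le\ell$ and $(z,p,s)$ is strong. Then no $(z',p')\in Z$ has $z'\le z-\eta\mathbf 1$.

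*Proof.* Call the base groups block $0$. Resetting $s_i$ to zero lowers each of the at least $b$ losses in block $i-1$ by $s_i/20$, and leaves earlier blocks unchanged. Since the model is strong, $s_i\le a/b$.

Suppose that such a point $(z',p')$ exists, and let $s_i'=s_i+M^{i-1}\eta\le3a/b\le\bar s$ for $i\le q$. In the model $(z',p',s')$, no base loss has increased and blocks $1,\dots,q-1$ are unchanged. Each loss in block $q$ has fallen by $M^q\eta/20=2\alpha/b$. This model dominates $(z,p,s)$ at level $k+qb$, a contradiction. ∎

Call a base *low* if every strong model has $p\le1/5$, and *high* if every strong model has $p\ge4/5$.

**Lemma 3 (Readout).** Suppose $2k+qb+2\le\ell$, $\alpha\le10^{-5}$, and $|\sum_iz_i|\le1/100$ on $Z$.

(a) If $(z,p)\in Z$ implies $(z,1)\in Z$, then $Z$ is high.

(b) A model that is $(\ell,\alpha)$-convex lexifair with uniform slack has $p<1/2$ if $Z$ is low, and $p>1/2$ if $Z$ is high.

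*Proof.* (a) Raising $p$ to $1$ lowers the first readout by $(1-p)/20$ and changes no earlier group. So a strong model has $1-p\le a$.

(b) Let $h$ be such a model, and fix slacks witnessing this. By compactness $\mathcal F_\ell$ contains a model $g$, which is strong by Claim 2. Since $\mu_j\le S_j(g)$, we have $S_j(h)\le S_j(g)+2\alpha$ for all $j\le\ell$.

Let $J=2k+qb$. The balancing groups cancel all dependence on $s$, so there are constants $C_1,C_2$ with
$$
20S_{J+1}=C_1+\sum_iz_i-p,\qquad 20S_{J+2}=C_2+\sum_iz_i+p .
$$
These two levels show that the values of $p$ in $h$ and $g$ differ by at most $2a+1/50<1/10$. ∎

**Lemma 4 (Parameters).** Let $\ell\ge8$ and $\alpha\le10^{-5}$, and set
$$
b=\lceil8\sqrt{\ell\alpha}\rceil,\qquad q=\Big\lfloor\frac\ell{4b}\Big\rfloor,\qquad M=\Big\lfloor\frac b{120\alpha q}\Big\rfloor .
$$
Then $b\le\lfloor\ell/8\rfloor$ and $M^q\ge e^{\Lambda/200}$. Also, $2k+qb+2\le\ell$ whenever $k\le\ell/4$.

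*Proof.* We have $8\sqrt{\ell\alpha}\le\ell/16\le\lfloor\ell/8\rfloor$. This bounds $b$ and gives $q\ge\ell/(8b)$. Next, $b/(120\alpha q)\ge b^2/(30\ell\alpha)$, so $M\ge\max\{2,1/(60\ell\alpha)\}$.

If $\ell\alpha\ge1/64$, then $b\le16\sqrt{\ell\alpha}$, and $q\ln M\ge\frac{\ln2}{128}\sqrt{\ell/\alpha}\ge\Lambda/200$. Otherwise $b=1$ and $1+1/\sqrt{\ell\alpha}\le1+\sqrt{60M}\le M^4$, so $\Lambda\le4\ell\ln M\le32q\ln M$.

Finally, $2k+qb+2\le3\ell/4+2\le\ell$. ∎

We use these parameters in all the remaining proofs except that of Theorem 9(b).

**Realization by classifiers.** Suppose $Z$ is the convex hull of a finite set $V$ of rational points. Take one classifier for each element of $V\times\{0,\bar s\}^q$. Let $N$ be a common denominator of all their losses, and give each group $N$ points labeled $0$. A classifier that should have loss $u$ on a group predicts $1$ on exactly the first $Nu$ points of that group. The losses are affine in $(z,p,s)$, so $\Delta\mathcal H$ has exactly the loss vectors of the amplified instance. For a finite family of bases we use the same $N$, so the data set does not reveal which base is in use.

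### D.2 Proof of Theorem 8

**The bases.** Let $m=\lfloor\ell/8\rfloor$, $k=2m$ and $\rho=1/(200\ell^2)$. Let $R$ be the largest integer with $\rho^{R+1}\ge e^{-\Lambda/200}$. Concavity of the logarithm gives $\Lambda\ge\sqrt\ell\ln(1+1/\sqrt\alpha)$. So for small enough $\alpha_0$ we have $R\ge1$ and $R=\Omega(\Lambda/\log\ell)$.

The hidden information is an array of digits $\sigma\in\{0,\dots,\ell-1\}^{m\times R}$. For $i\le m$ and $0\le r\le R$, define
$$
\tau_r=\tfrac12(1-1/\ell)^r,\qquad \beta_r=4\ell\tau_r\rho^{r+1},\qquad \zeta_{i,r}=2\sum_{u=1}^r\sigma_{i,u}\rho^u .
$$
Summing a geometric series gives
$$
0\le\zeta_{i,r'}-\zeta_{i,r}\le2\ell\rho^{r+1}\qquad(r\le r').\tag{5}
$$
Since $R\le\Lambda/200$ and $e^{\Lambda/\ell}\le1/\alpha$, we also have
$$
\tau_R\ge\tfrac12e^{-2R/\ell}\ge\tfrac12\alpha^{1/100}\ge20a,\qquad \beta_R\ge80a\,e^{-\Lambda/200}\ge10\eta.\tag{6}
$$

For $x\in\mathbb R^m$ and $c\in\mathbb R$, let $z(x,c)=\sum_ix_i(e_{2i-1}-e_{2i})+c\mathbf 1$. Define the points of *depth* $r$ by
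$$
v_{i,r,\pm}=\big(z(\pm\tau_re_i,\ \beta_r\pm\tau_r\zeta_{i,r}),\ 1\big).
$$
Let $Z_\sigma$ be the convex hull of $(0,0)$ and all the $v_{i,r,\pm}$. Let $Z_\sigma^+$ be the convex hull of $Z_\sigma$ and $(0,1)$. On both sets $|c|\le3\ell\rho$, so $|\sum_iz_i|=k|c|\le1/100$.

**$Z_\sigma^+$ is high.** Moving all weight from $(0,0)$ to $(0,1)$ preserves $z$ and makes $p=1$. Apply Lemma 3(a).

**$Z_\sigma$ is low.** Write $\zeta=(\zeta_{i,R})_{i\le m}$. Every $(z(x,c),p)\in Z_\sigma$ satisfies
$$
c\ge\langle\zeta,x\rangle+\beta_Rp.\tag{7}
$$
Indeed, equality holds at $(0,0)$ and at depth $R$. At depth $r<R$, (5) gives $c-\langle\zeta,x\rangle\ge\beta_r/2\ge\beta_R$.

Let $(z,p,s)$ be strong, with $z=z(x,c)$, and let $j$ be the number of indices with $z_i+s_1>0$. The model $(0,0,0)$ has no larger sums at levels up to $j$. It does not dominate at level $j$, so $\sum_i\max\{z_i+s_1,0\}\le a$. Taking the larger coordinate of each pair and using (7) and (5),
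$$
a\ge\|x\|_1+mc\ge(1-2m\ell\rho)\|x\|_1\ge\tfrac12\|x\|_1 .
$$
By (6), $p'=\|x\|_1/\tau_R$ is at most $1/10$. Put weight $|x_i|/\tau_R$ on $v_{i,R,\operatorname{sign}x_i}$ for each $i$, and the rest on $(0,0)$. This gives the point $(z(x,c'),p')\in Z_\sigma$ with $c'=\langle\zeta,x\rangle+\beta_Rp'$.

By (7) and Lemma 2, $\beta_R(p-p')\le c-c'<\eta$. With (6), this gives $p\le1/5$.

**What a query reveals.** A weighted loss is the sum of a term in $s$ and a term in $(z,p)$. The oracle chooses $s$ by a fixed rule that does not depend on the base. Among base points it breaks ties in a fixed order: first $(0,0)$, then the $v_{i,r,\pm}$ by increasing depth, and last $(0,1)$.

Let $W$ be the total weight on the base groups. If $W=0$, the answer is $(0,0)$ or has depth $0$. If $W>0$, put $\lambda_i=(w_{2i}-w_{2i-1})/W$. Points with $p=1$ are ranked by $\sum_{i\le k}w_iz_i/W$. This is $0$ for $(0,1)$, and for the better of the two points $v_{i,r,\pm}$ it is
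$$
U_{i,r}=\beta_r-\tau_r|\lambda_i-\zeta_{i,r}| .
$$
The number $\zeta_{i,r}$ is an integer multiple of $2\rho^r$. So any number at distance less than $\rho^r$ from it determines it, and hence determines $\sigma_{i,1},\dots,\sigma_{i,r}$. This has two consequences.

1. *If the answer is $v_{i,r+1,\pm}$, the query determines $\sigma_{i,1},\dots,\sigma_{i,r}$.* Let $\Delta=|\lambda_i-\zeta_{i,r}|$. By (5),
$$
0\ge U_{i,r+1}-U_{i,r}\ge\tau_r\big(\Delta/\ell-6\ell\rho^{r+1}\big),
$$
so $\Delta\le6\ell^2\rho^{r+1}<\rho^r$.

2. *If the answer is $(0,1)$, the query determines all of $\sigma$.* In this case $U_{i,R}>0$ for every $i$, so $|\lambda_i-\zeta_{i,R}|<4\ell\rho^{R+1}<\rho^R$.

**Counting.** Fix the random coins of an algorithm that makes at most $T$ calls. We encode its run on $Z_\sigma$ as follows. Let $r_i$ be the greatest depth returned so far for pair $i$, initially $0$. Call an answer *old* if it is $(0,0)$ or some $v_{i,r,\pm}$ with $r\le r_i$. For an old answer, record a special symbol and the increment $0$. For any other answer $v_{i,r,\pm}$, record $(i,\pm,\sigma_{i,r})$ and the increment $r-r_i$.

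By induction, the record determines the run. The earlier answers determine the next query and all the old points. An old answer is the first minimizer among the old points, and any other answer is recovered from consequence 1.

The increments sum to at most $mR$. So the number of records of length $t$ is at most
$$
(2m\ell+1)^t\binom{mR+t}{t}\le(4m\ell+2)^t\,2^{mR}\le\ell^{2t}2^{mR}.
$$

The runs on $Z_\sigma$ and $Z_\sigma^+$ agree until $(0,1)$ is returned. If that happens, consequence 2 shows that a record of length less than $T$ determines $\sigma$. So for uniformly random $\sigma$, the runs differ with probability at most
$$
\ell^{2T}(2/\ell)^{mR}\le\ell^{2T-2mR/3}.
$$
By Lemma 3(b), no output is correct for both bases. Averaged over the coins, the runs must therefore differ with probability at least $1/3$. Hence $T\ge mR/3-1=\Omega(\ell\Lambda/\log\ell)$. ∎

### D.3 Proof of Theorem 9

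Let $\mathcal C$ be a finite class of classifiers, each assigned a value $p\in\{0,1\}$, and let $\mathcal Q$ be an unknown distribution on labeled points. We take $\mathcal H=\mathcal C\times\{0,\bar s\}^q$.

In each base group, mass $1/10$ is a copy of $\mathcal Q$, on which $(f,s)$ predicts according to $f$. The rest of the group is an interval labeled $0$, on which $(f,s)$ errs with total mass $(17+s_1)/20$. Every other group is an interval labeled $0$, on which $(f,s)$ has the loss prescribed in the table.

This realizes the amplified instance with $z=(2\,\mathrm{err}_{\mathcal Q}(f)-1)\mathbf 1$, extended linearly to mixtures. The class $\mathcal H$ does not depend on $\mathcal Q$, and the learner's data can be simulated from $k\,n_{\min}$ samples of $\mathcal Q$.

(a) Take $k=b$. Let $\mathcal Q$ have a single feature point, with label $1$ with probability $(1-\xi)/2$, where $\xi=\pm3\eta$. Let $\mathcal C$ consist of the two constant classifiers, with $p$ equal to the prediction. Then $z=(2p-1)\xi\mathbf 1$ and $|\sum_iz_i|\le6a\le1/100$. The class has $2^{q+1}$ members, so its VC dimension is at most $\ell$.

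By Lemma 2, a strong model has $p<1/6$ if $\xi>0$ and $p>5/6$ if $\xi<0$. By Lemma 3(b), a successful learner identifies the sign of $\xi$. This takes $\Omega(1/\eta^2)$ samples of $\mathcal Q$ [2, Lemma 5.1]. Hence $n_{\min}=\Omega(1/(b\eta^2))$, and $1/(b\eta^2)\ge M^{2q}\ge e^{\Lambda/100}$.

(b) Take $k=b=1$, $q=\ell-1$ and $M=\lfloor1/(120\ell\alpha)\rfloor$, so that $\eta=O_\ell(\alpha^\ell)$. Let $\mathcal C$ consist of all labelings of $d_{\mathcal H}-q$ points, each with $p=0$. Then $|\mathcal H|=2^{d_{\mathcal H}}$, which bounds the VC dimension.

By Lemma 2, a strong model induces a mixture over $\mathcal C$ with excess error less than $\eta/2$ on $\mathcal Q$. Draw one classifier from the learner's mixture. By Markov's inequality, its excess error is below $100\eta$ except with total probability $1/100+1/200<1/64$.

Agnostic learning in VC dimension $v$, with excess error $\varepsilon$ and failure probability both below $1/64$, needs $\Omega(v/\varepsilon^2)$ samples [2, Theorem 5.2]. That proof averages over a fixed prior, so it also covers randomized learners. Here $v\ge d_{\mathcal H}/2$, and so $n_{\min}=\Omega_\ell(d_{\mathcal H}/\alpha^{2\ell})$. ∎

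### D.4 Proof of Theorem 10

Take $k=b$ and
$$
\Theta=\{(u,p,\tilde s):u\in\mathbb R^{2T},\ \|u\|_2\le p\le1,\ \tilde s\in[0,1]^q\},\qquad s=\bar s\tilde s .
$$
For orthonormal $v_1,\dots,v_T$, let $f(u)=\max_t\langle v_t,u\rangle$. We use the losses in the table with
$$
z=\frac{F(u)+p/\sqrt T}{200b}\,\mathbf 1,\qquad\text{where }F=f\ \text{ or }\ F=\max\{f,0\}.
$$
They are convex and $1$-Lipschitz. The diameter of $\Theta$ is at most $\sqrt{5+q}\le\sqrt\ell$, and $|\sum_iz_i|\le1/100$.

If $F=f$, replacing $(u,p)$ by $\big(u-(1-p)\sum_tv_t/\sqrt T,\ 1\big)$ stays in $\Theta$ and preserves $z$. So the base is high by Lemma 3(a).

If $F=\max\{f,0\}$, every $z_i$ is at least $p/(200b\sqrt T)$, while $(u,p)=(0,0)$ gives $z=0$. Since $\sqrt T\le M^q$, Lemma 2 shows that a strong model has $p<200b\sqrt T\eta\le400a<1/5$. So the base is low.

It remains to make the two instances indistinguishable. Let $u_t$ be the $u$-component of the algorithm's $t$th query. Choose $v_t$ orthogonal to $u_1,\dots,u_t$ and $v_1,\dots,v_{t-1}$, which is possible in dimension $2T$. If the algorithm stops early, choose the remaining vectors in the same way. Then
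$$
f(u_t)=\max_{i\le t}\langle v_i,u_t\rangle\ge0 .
$$
Both choices of $F$ take this value at $u_t$, and the first maximizing $v_i$ is a subgradient of both. The algorithm thus receives the same answers on the two instances. By Lemma 3(b), it fails on one of them. ∎
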